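# Limits of the Generalized Robust Bayesian Committee Machine under Arbitrary Data Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation models make Gaussian process (GP) regression affordable by merging $M$ experts, built from subsets of at most $m$ of the $n$ observations. The generalized robust Bayesian committee machine (GRBCM) shares a random communication subset of size $m_c$ among the experts and leaves the rest of the partition free. We ask how much accuracy this freedom can buy. We study the Bayes risk for a Matérn prior with known hyperparameters, uniform inputs, partitions that ignore the responses, and aggregation of predictions for the noisy response. The full GP then has risk of order $n^{-\gamma}$, where $\gamma=2\nu/(2\nu+d)$.

For every partition, products of experts and Bayesian committee machines have risk at least of order $m^{-\gamma}$. For $\sqrt n\lesssim m_c\le m$ and every partition, GRBCM has risk at least of order $(m+n\,m_c^{-\gamma})^{-\gamma}$, so it misses the full rate whenever $M\to\infty$. For the periodic Matérn kernel, a new layered partition attains this bound over an explicit range of $M$. In part of that range it improves on the disjoint partition by a power of $n$, and enlarging the communication subset makes the best attainable rate worse.

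## 1. Introduction

GP regression supplies both a prediction and a measure of its uncertainty (Rasmussen & Williams, 2006), but exact inference from $n$ observations takes $O(n^3)$ operations. One remedy compresses the data into inducing variables (Titsias, 2009). Another, studied here, divides the data among small GPs and merges their predictions. Its main examples are the product of experts (PoE; Hinton, 2002), the generalized PoE (GPoE; Cao & Fleet, 2014), the Bayesian committee machine (BCM; Tresp, 2000) and the robust BCM (RBCM; Deisenroth & Ng, 2015).

These four rules can be inconsistent on specially chosen designs (Bachoc et al., 2017). Nested kriging avoids that failure at a much higher prediction cost (Rullière et al., 2018). Liu et al. (2018) proposed GRBCM as a cheap alternative. They argue that it is consistent when $M\to\infty$ and $M\lesssim\sqrt n$, however the data outside the communication subset are divided. They recommend a disjoint spatial partition and expect a larger communication subset to help. They give no rate for the risk.

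Published rates concern particular ways of splitting the data. Szabó & van Zanten (2019) show that PoE and GPoE can be as slow as a single expert in a white noise model, which corresponds to random splitting. Hadji et al. (2022) prove a similar result for plain averaging in random design regression. In contrast, suitably combined local GPs on a spatial partition can attain optimal rates (Szabó et al., 2023). The partition therefore matters, and a lower bound for one partition leaves open whether another would succeed. To our knowledge, no earlier rate lower bound for these five rules covers all partitions.

This paper makes three contributions, in the Matérn setting of Definition 1.

1. No partition gives (G)PoE or (R)BCM a better rate than one GP trained on $m$ random points (Proposition 1).
2. If $\sqrt n\lesssim m_c\le m$, no partition gives GRBCM a better rate than one GP trained on $m+n\,m_c^{-\gamma}$ random points (Proposition 2).
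3. For the periodic kernel, we construct a partition that attains this rate up to an explicit boundary term (Proposition 3). For $m_c=m$, this determines the best possible rate of GRBCM whenever $M\le m^{(2+d\gamma^2)/(2+d\gamma)}$. For larger $M$ the two bounds do not match.

## 2. Aggregation models revisited

### 2.1. Experts and risk

Fix $d\ge1$ and $\nu>0$, and put $s=\nu+d/2$ and $\gamma=\nu/s$. On $\Omega=[0,1]^d$, let $k$ be either the Matérn kernel of smoothness $\nu$ or its periodization

$$
k(x,x')=\sum_{\xi\in\mathbb Z^d}\lambda_\xi e^{2\pi \mathrm i\xi\cdot(x-x')},\qquad \lambda_\xi=\tau^2(\kappa^2+\|\xi\|_2^2)^{-s},\qquad \tau,\kappa>0. \tag{1}
$$

Both kernels are stationary and strictly positive, as Liu et al. require.

**Definition 1.** *The inputs are independent and uniform on $\Omega$. The responses are $y_j=f(x_j)+\epsilon_j$, with $f\sim\mathcal{GP}(0,k)$ and independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma^2>0$ is fixed. All experts use the true $k$ and $\sigma^2$. A partition may depend on the inputs and on independent randomness, but not on the responses. Given the inputs and the partition, the risk of a predictor $\mu$ is*

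$$
\mathcal R(\mu)=\int_\Omega \mathbb E_{f,\epsilon}\,(f(x)-\mu(x))^2\,dx .
$$

The full GP has expected risk of order $n^{-\gamma}$. Throughout, $n$ is sufficiently large. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $k$, $\sigma^2$ and the constant $C_0$ in (4). They never depend on the partition.

### 2.2. Prediction aggregation

Let $\mu_i(x)$ and $\sigma_i^2(x)$ be the predictive mean and variance given the subset $\mathcal D_i$. As in Liu et al. (2018), the predicted quantity is the noisy response, so $\sigma_i^2\ge\sigma^2$. Aggregating predictions for the latent function (Deisenroth & Ng, 2015; Cohen et al., 2020) gives different rules, which we do not study.

With $\sigma_{**}^2=k(x,x)+\sigma^2$, the four typical rules have means of the form

$$
\mu_{\mathcal A}=\frac{\sum_{i=1}^M\alpha(\sigma_i^2)\,\mu_i}{c_0+\sum_{i=1}^M\vartheta(\sigma_i^2)},\qquad \alpha(t)=\frac{\beta(t)}t. \tag{2}
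$$

For (G)PoE, $\vartheta=\alpha$ and $c_0=0$. For (R)BCM, $\vartheta(t)=\beta(t)(t^{-1}-\sigma_{**}^{-2})$ and $c_0=\sigma_{**}^{-2}$. PoE and BCM take $\beta=1$, while GPoE and RBCM take $\beta(t)=\frac12\log(\sigma_{**}^2/t)$. GPoE with equal weights has the same mean as PoE.

GRBCM draws $\mathcal D_c=\mathcal D_1$ uniformly at random. Let $(\mu_c,\sigma_c^2)$ be the prediction from $\mathcal D_c$, and $(\mu_{+i},\sigma_{+i}^2)$ the prediction from $\mathcal D_c\cup\mathcal D_i$. The rule is

$$
\begin{aligned}
\sigma_{\rm G}^{-2}&=\sigma_c^{-2}+\sum_{i=2}^M\beta_i(\sigma_{+i}^{-2}-\sigma_c^{-2}),\\
\mu_{\rm G}&=\mu_c+\sigma_{\rm G}^2\sum_{i=2}^M\beta_i\sigma_{+i}^{-2}(\mu_{+i}-\mu_c),
\end{aligned}\tag{3}
$$

where $\beta_2=1$ and $\beta_i=\frac12\log(\sigma_c^2/\sigma_{+i}^2)$ for $i\ge3$.

### 2.3. Limits of the typical aggregations

Our first result shows that adding experts cannot improve the rate of (2), however their data are chosen.

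**Proposition 1.** *For either kernel, any inputs, any $M$, and any partition into nonempty subsets of at most $m$ points, (G)PoE and (R)BCM satisfy*

$$
\mathcal R(\mu_{\mathcal A})\gtrsim m^{-\gamma}.
$$

The proof is in Appendix B. It shows that a GP on $m$ points has little energy at frequencies well above $m^{1/(2s)}$, and that the weights in (2) cannot create such energy.

## 3. Limits of the generalized robust Bayesian committee machine

Let $|\mathcal D_c|=m_c$ and $|\mathcal D_i|=m$ for $2\le i\le M$. For a fixed $C_0$, we assume

$$
M\ge2,\qquad n=m_c+(M-1)m,\qquad m_c\le m,\qquad n\le C_0m_c^2. \tag{4}
$$

When $m_c=m$, the last condition is the requirement $M\lesssim\sqrt n$ of Liu et al. We write

$$
v=m_c^{-\gamma},\qquad n_e=m+nv .
$$

### 3.1. A lower bound for every partition

Put $\delta_i=\mu_{+i}-\mu_c$ and $b_i=\sigma_c^2-\sigma_{+i}^2$. Rearranging (3) gives

$$
\mu_{\rm G}=\mu_c+\sum_{i\ge2}a_i\delta_i,\qquad a_2=\frac1{1+\Phi},\qquad a_i=\frac{w(b_i)}{1+\Phi}\quad(i\ge3), \tag{5}
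$$

where

$$
w(b)=\frac{\sigma_{+2}^2}{2(\sigma_c^2-b)}\log\frac{\sigma_c^2}{\sigma_c^2-b},\qquad \Phi=\sigma_c^{-2}\sum_{j\ge3}b_jw(b_j).
$$

The communication expert leaves latent variance $O(v)$. Hence each expert $i\ge3$ has weight $O(v)$, however accurate it is. The next result shows that its observations are discounted by the same factor.

**Proposition 2.** *Assume (4), with either kernel. With probability at least $1-n^{-10}$ over the communication inputs, every partition of the remaining data satisfies*

$$
\mathcal R(\mu_{\rm G})\gtrsim n_e^{-\gamma}=\big(m+n\,m_c^{-\gamma}\big)^{-\gamma}.
$$

The proof is in Appendix C. The difficulty is that the weights vary with $x$ in a way that the partition controls, and their sum may be large. We use the fact that $b_i(x)$ is the variance of $\delta_i(x)$. To leading order, $a_i\delta_i$ is therefore a cubic function of $\delta_i$, viewed as a vector in a Hilbert space of random variables. Cubing can only triple a frequency.

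**Remark 1.** The risk of GRBCM exceeds that of the full GP by a factor at least of order $\min\{M,m_c^\gamma\}^\gamma$. This factor diverges whenever $M\to\infty$, and is a power of $n$ whenever $M$ is. If $M\lesssim m_c^\gamma$, no partition improves on the rate of a single random subset of size $m$.

### 3.2. The layered partition

By (5), an accurate expert has weight of order $v$. To replace $\mu_c$ by a better prediction, about $1/v$ experts must be accurate at each location. A disjoint partition provides too few of them, while a random partition spreads each expert too thinly. We superimpose the required number of coarse spatial partitions.

For the periodic kernel, define

$$
\bar v=\sum_{\xi}\big(\lambda_\xi^{-1}+m_c/\sigma^2\big)^{-1}\asymp v,\qquad L=\lceil 2\sigma^2/\bar v\rceil .
$$

The number $\bar v$ is the equivalent-kernel approximation to the latent variance (see Sollich & Williams, 2004).

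A *layer with $p$ cells* is a group of $pm$ points, divided as follows. Cut the torus open at an independent uniform point, and assign $p$ cells to the resulting cube. A box with $p'$ assigned cells and $j$ uncut coordinates is split along the next coordinate into $\lceil (p')^{1/j}\rceil$ slabs. Its cells are shared among these slabs as evenly as possible, and the cuts are placed so that each slab holds $m$ points per cell. After $d$ rounds there are $p$ boxes of exactly $m$ points, and each is one subset.

The *layered partition* distributes the points outside $\mathcal D_c$ at random among the following layers.

- If $M\le2L+2$, the subset $\mathcal D_2$ is a layer with one cell. The other $M-2$ subsets, if any, form one *fine* layer.
- If $M>2L+2$, there are $L$ *coarse* layers of $p=\lfloor (M-1)/(2L)\rfloor$ cells each. The other subsets form one fine layer, and one of its cells is $\mathcal D_2$.

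The random offsets spread the cell boundaries over the domain, as in the averaged shifted histograms of Scott (1985).

**Proposition 3.** *Assume (4), with the periodic kernel. GRBCM with the layered partition satisfies*

$$
\mathbb E\,\mathcal R(\mu_{\rm G})\lesssim n_e^{-\gamma}+m_c^{-\gamma}(M/m_c)^{2/d}. \tag{6}
$$

*Consequently, let $\mathcal R^*$ be the infimum of $\mathbb E\,\mathcal R(\mu_{\rm G})$ over all rules for partitioning the data outside $\mathcal D_c$. Whenever the second term in (6) is at most of the order of the first,*

$$
\mathcal R^*\asymp\big(m+n\,m_c^{-\gamma}\big)^{-\gamma}.
$$

The proof is in Appendix D. Three consequences follow for the periodic kernel.

**Remark 2.** Take $m_c=m$ and $M\asymp m^a$. Comparing the two terms in (6) gives

$$
\mathcal R^*\asymp
\begin{cases}
m^{-\gamma},&0\le a\le\gamma,\\
m^{-\gamma(1+a-\gamma)},&\gamma\le a\le a_*,
\end{cases}
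\qquad a_*=\frac{2+d\gamma^2}{2+d\gamma}\in(\gamma,1).
$$

**Remark 3.** A single layer with $M-1$ cells is a disjoint partition. For it, $\mathbb E\,\mathcal R(\mu_{\rm G})\asymp m_c^{-\gamma}$ when $M\to\infty$ and $M=o(m_c)$; see Appendix D. Thus, for $m_c=m$ and every $\gamma<a<1$, the layered partition gains a power of $n$ over this disjoint partition. By Proposition 1, it also gains a power of $n$ over (G)PoE and (R)BCM with their best partitions.

**Remark 4.** More communication can hurt. Take $M\asymp m^\gamma$ and $m_c\asymp m^{1-\varepsilon}$. For all sufficiently small $\varepsilon\ge0$, condition (4) holds and the first term of (6) dominates. Hence

$$
\mathcal R^*\asymp m^{-\gamma(1+\gamma\varepsilon)}.
$$

In this range, a smaller communication subset permits a rate that no partition reaches with $m_c=m$.

### 3.3. Complexity

The layered partition takes $d$ rounds of sorting, or $O(dn\log n)$ operations once $L$ is known. It changes neither the subset sizes nor formula (3). Fitting the experts therefore still costs $O(nm^2)$, and each prediction costs $O(nm)$. The choice of $L$ uses the hyperparameters.

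## 4. A worked example

Consider the periodic exponential kernel in one dimension, for which $\nu=\gamma=1/2$. Here $a_*=9/10$. For $m_c=m$, the best rate is thus determined for all $M\le n^{9/19}$, out of the admissible range $M\lesssim n^{1/2}$.

Table 1 lists the exponent $e$ in the rate $n^{-e}$, computed from the results above. The full GP has $e=1/2$.

*Table 1. Risk exponents for $d=1$ and $\nu=1/2$. Larger is better.*

| $M$ | $m$ | $m_c$ | (G)PoE and (R)BCM, any partition | GRBCM, disjoint | GRBCM, best partition |
|---|---|---|---|---|---|
| $n^{1/4}$ | $n^{3/4}$ | $m$ | $\le3/8$ | $3/8$ | $3/8$ |
| $n^{1/3}$ | $n^{2/3}$ | $m$ | $\le1/3$ | $1/3$ | $1/3$ |
| $n^{1/3}$ | $n^{2/3}$ | $n^{1/2}$ | $\le1/3$ | $1/4$ | $3/8$ |
| $n^{4/9}$ | $n^{5/9}$ | $m$ | $\le5/18$ | $5/18$ | $13/36$ |

The two middle rows show that enlarging the communication subset helps the disjoint partition but harms the best one.

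## 5. Conclusions

For Matérn priors and $\sqrt n\lesssim m_c\le m$, no partition lets GRBCM match the full GP rate with a growing number of experts. Its effective sample size is at most of order $m+n\,m_c^{-\gamma}$. For the periodic kernel, the layered partition attains this limit in the range given by Proposition 3. The best rate when the boundary term in (6) dominates remains open, as does the case $m_c\ll\sqrt n$.

## A. Preliminaries

Appendices A–D treat the periodic kernel. Appendix E transfers the lower bounds to the ordinary Matérn kernel. Distances on the torus, frequencies and degrees of trigonometric polynomials are measured in the maximum norm.

Condition on the inputs and the partition. For centered random variables, write $\langle U,U'\rangle=\mathbb E[UU']$ and $|U|=\langle U,U\rangle^{1/2}$. For a random field $u$, write $\|u\|^2=\int|u(x)|^2dx$ and $\|u\|_\infty=\sup_x|u(x)|$. Thus $\mathcal R(\mu)=\|f-\mu\|^2$. Note that (4) implies

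$$
n\le Mm\le2n,\qquad M\lesssim m_c,\qquad v^2\lesssim n_e^{-\gamma}\le v. \tag{7}
$$

**Frequencies.** For $\omega\ge1$, let $P_\omega$ be the projection onto frequencies $|\xi|>\omega$. For every $x$,

$$
\langle f(x),P_\omega f(x)\rangle=|P_\omega f(x)|^2=\sum_{|\xi|>\omega}\lambda_\xi\asymp\omega^{-2\nu}. \tag{8}
$$

Fix a smooth even function $\phi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $V_\omega$ be the Fourier multiplier $\phi(\xi/\omega)$. By Poisson summation, its kernel is bounded in absolute value by

$$
C_A\,\omega^d(1+\omega|y|)^{-A}\qquad\text{for every }A>0. \tag{9}
$$

Hence $\|V_\omega u\|_\infty\lesssim\|u\|_\infty$. Also, $\|u-V_\omega u\|\le\|P_\omega u\|$.

**Lemma 1.** *The posterior mean $\mu$ from at most $t$ observations, at any locations, satisfies $\|P_\omega\mu\|^2\lesssim t\,\omega^{-2s-2\nu}$.*

*Proof.* Let $\mathbf K$ be the kernel matrix and $\mathbf e_\xi=(e^{2\pi\mathrm i\xi\cdot x_j})_j$. The Fourier coefficient of $\mu$ at $\xi$ is $\lambda_\xi\mathbf e_\xi^*(\mathbf K+\sigma^2I)^{-1}\mathbf y$. Its second moment is $\lambda_\xi^2\mathbf e_\xi^*(\mathbf K+\sigma^2I)^{-1}\mathbf e_\xi\le t\lambda_\xi^2/\sigma^2$. Sum over $|\xi|>\omega$. ∎

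**Sampling.** The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the Sobolev space $H^s$. The latent posterior covariance given inputs $X'$ is the reproducing kernel for the squared norm $\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_{x'\in X'}|u(x')|^2$. For the communication inputs $X_c$, denote this norm by $\|u\|_c$ and the latent variance by $v_c=\sigma_c^2-\sigma^2$. Also put

$$
h=m_c^{-1/(2s)},\qquad \|u\|_*^2=\|u\|_{\mathcal H}^2+\frac{m_c}{\sigma^2}\|u\|_{L^2}^2\asymp\sum_\xi(|\xi|+h^{-1})^{2s}|\hat u(\xi)|^2 .
$$

Note that $vh^d=1/m_c$.

Call a sample of $\rho\le n$ points *regular* if every box $Q$ contains between $\frac12\rho\operatorname{vol}Q-C\log n$ and $2\rho\operatorname{vol}Q+C\log n$ of them. For large $C$, a uniform sample is regular with probability at least $1-n^{-11}$. To see this, apply Chernoff's bound to the boxes with corners on the grid of mesh $1/n$, and enclose any other box between two of these.

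**Lemma 2.** *Consider a regular sample of size $\rho\ge m_c$ and a cube $Q$ of side $\ell\asymp\rho^{-1/(2s)}$. Any GP whose inputs include the sample points in $Q$ has latent variance $\lesssim\rho^{-\gamma}$ on $Q$. Moreover, if $X_c$ is regular, then*

$$
\sup_xv_c(x)\lesssim v,\qquad \|u\|_*\lesssim\|u\|_c\quad(u\in\mathcal H). \tag{10}
$$

*Proof.* The Bramble–Hilbert lemma (Dupont & Scott, 1980), the Sobolev embedding and scaling give a polynomial $\pi$ of degree less than $\lceil s\rceil$ with $\sup_Q|u-\pi|\lesssim\ell^\nu|u|_{H^s(Q)}$. Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm.

Divide $Q$ into $J^d$ equal subcubes. For a large fixed $J$, Markov's inequality for polynomials shows that $\sup_Q|\pi|$ is at most twice its maximum on any set meeting all the subcubes. Each subcube contains $\gtrsim\rho\ell^d\asymp\rho^\gamma$ sample points. Choose in each the point where $|u|$ is smallest. Then

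$$
\sup_Q|u|^2\lesssim\rho^{-\gamma}\Big(|u|_{H^s(Q)}^2+\sum_{x_j\in Q}|u(x_j)|^2\Big).
$$

The latent variance is the squared norm of point evaluation, so both variance bounds follow. Summing over a grid of cubes with $\rho=m_c$ gives $\|u\|_{L^2}^2\lesssim vh^d\|u\|_c^2$, which completes (10). ∎

**Weights.** The variable $\delta_i(x)$ is the orthogonal projection of $f(x)$ onto a subspace that does not depend on $x$. This subspace is the orthogonal complement of the span of the communication responses within the span of the responses in $\mathcal D_c\cup\mathcal D_i$. Therefore

$$
|\delta_i|^2=b_i\le v_c,\qquad \langle\delta_i,f-\mu_c\rangle=b_i,\qquad\langle\delta_i,P_\omega f\rangle=\langle\delta_i,P_\omega\delta_i\rangle \tag{11}
$$

at every $x$. The last identity also holds with $\mu_c$ in place of $\delta_i$.

Under (10), uniformly in $x$ and $0\le b\lesssim v$,

$$
w(b)=\frac b{2\sigma^2}(1+O(v)),\qquad|w'(b)|\lesssim1,\qquad \Phi\asymp N:=\sum_{i\ge3}b_i^2. \tag{12}
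$$

Even without (10), we have $0\le a_i\lesssim1$ and $|\delta_i|\lesssim1$.

## B. Proof of Proposition 1

Every expert has an observation and $k$ is bounded below by a positive constant. Thus all $\sigma_i^2(x)$ lie in a fixed interval $[\sigma^2,\sigma_{**}^2-c]$ with $c>0$. On this interval, $\alpha$ and $\vartheta$ are smooth and positive. Extend them smoothly to $\mathbb R$, keeping $\vartheta$ bounded away from zero.

For a scalar or Hilbert-valued function $u$, define the norm

$$
[u]=\|u\|_\infty+\sup_{\omega\ge1}\omega^{s+\nu}\|P_\omega u\|.
$$

Call $u$ *tame* if $\|u\|_\infty\lesssim1$ and $[u]\lesssim\sqrt m$. Each $\mu_i$ is tame by Lemma 1, and averages of tame functions are tame. We need two standard Besov space estimates, whose proofs we include.

*Products.* The product $(V_\omega u)(V_\omega u')$ has degree at most $4\omega$. Its $L^2$ distance from $uu'$ is $\lesssim\|u\|_\infty\|P_\omega u'\|+\|u'\|_\infty\|P_\omega u\|$. Hence

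$$
[uu']\lesssim\|u\|_\infty[u']+\|u'\|_\infty[u]. \tag{13}
$$

This also applies to inner products and to a scalar times a vector.

*Compositions.* Let $u$ be real and tame. By (13), $[u^j]\le C^j\sqrt m$, so $[e^{\mathrm itu}]\lesssim\sqrt m$ for $|t|\le1$. Also by (13), $[e^{2\mathrm itu}]\le C[e^{\mathrm itu}]$ for all real $t$. Thus $[e^{\mathrm itu}]\lesssim(1+|t|)^B\sqrt m$ for a constant $B$. A smooth function $F$ agrees on the range of $u$ with a fixed smooth function of compact support. Fourier inversion then shows that $F(u)$ is tame.

It follows that $\sigma_i^2=\sigma_{**}^2-\langle\mu_i,\mu_i\rangle$ is tame. After division by $M$, the numerator and denominator of (2) are tame, and the denominator is bounded away from zero. So $\mu_{\mathcal A}$ is tame, and (8) gives

$$
\|f-\mu_{\mathcal A}\|\ge\|P_\omega f\|-\|P_\omega\mu_{\mathcal A}\|\ge\omega^{-\nu}\big(c-C\sqrt m\,\omega^{-s}\big).
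$$

Take $\omega^s$ to be a large constant multiple of $\sqrt m$. ∎

## C. Proof of Proposition 2

Suppose that $X_c$ is regular, so (10) holds, and fix any partition. For a constant $K\ge1$ to be chosen, put

$$
\omega=(Kn_e)^{1/(2s)},\qquad P=P_{7\omega},\qquad T=\|Pf\|^2\asymp(Kn_e)^{-\gamma}.
$$

Implied constants below do not depend on $K$. Write $\mathcal R=\mathcal R(\mu_{\rm G})$. We may assume $\mathcal R\le T$, since otherwise there is nothing to prove. By (7), $T\lesssim v$.

We split each correction into low and high frequencies, as in paradifferential calculus (Bony, 1981):

$$
\delta_i^{\rm lo}=V_\omega\delta_i,\qquad\delta_i^{\rm hi}=\delta_i-\delta_i^{\rm lo}.
$$

Both parts have pointwise norm $\lesssim\sqrt v$. By Lemma 1, the norms $\|P_\omega\mu_c\|$, $\|\delta_i^{\rm hi}\|$ and $\|P\delta_i\|$ are all at most a number $\eta$ with $\eta^2\lesssim m\omega^{-2s}T$. Therefore

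$$
(1+Mv)\eta^2\lesssim T/K. \tag{14}
$$

**Step 1: a window on which the normalization is small.** Let $\tilde N=\sum_{i\ge3}|\delta_i^{\rm lo}|^4$. We construct a trigonometric polynomial $W$ of degree at most $\omega$ such that

$$
0\le W\le1,\qquad\int W\ge\tfrac12,\qquad\int W\tilde N^3\lesssim v^3. \tag{15}
$$

By (5), (11) and (12), at every $x$,

$$
\min\{N,1\}\lesssim\frac{\sigma_c^2\Phi}{1+\Phi}\le\sum_{i\ge2}a_ib_i=\langle f-\mu_c,\mu_{\rm G}-\mu_c\rangle\le v_c+\sqrt{v_c}\,|f-\mu_{\rm G}|.
$$

Since $\mathcal R\lesssim v$, this gives $\int\min\{N,1\}\lesssim v$. Next,

$$
\tilde N\le8N+8\sum_i|\delta_i^{\rm hi}|^4,\qquad\int\sum_i|\delta_i^{\rm hi}|^4\lesssim vM\eta^2\lesssim v.
$$

Hence $\int\min\{\tilde N,1\}\lesssim v$. Also $\tilde N\lesssim M\lesssim m_c$. Put $r=\gamma/2$, and integrate separately over $\{\tilde N\le1\}$ and its complement. Jensen's inequality gives

$$
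\int\tilde N^r\lesssim v^r+m_c^rv\lesssim v^r. \tag{16}
$$

We now use the maximal function of Peetre (1975). Fix $A>d/r$ and set

$$
N^*(x)=\sup_y\tilde N(y)(1+\omega|x-y|)^{-A}.
$$

The function $\tilde N$ has degree at most $8\omega$, so $\tilde N=V_{8\omega}\tilde N$. By (9),

$$
N^*(x)\lesssim\omega^d\int\tilde N(y)(1+\omega|x-y|)^{-A}dy .
$$

Bound the $(1-r)$th power of the integrand by $N^*(x)^{1-r}$ and divide. This yields

$$
N^*(x)^r\lesssim\omega^d\int\tilde N(y)^r(1+\omega|x-y|)^{-Ar}dy. \tag{17}
$$

Thus $\int(N^*)^r\lesssim v^r$ by (16). For large $C$, the set $\Gamma=\{N^*\le Cv\}$ has measure at least $1/2$.

Take a nonnegative Schwartz function of integral one whose Fourier transform is supported in $[-1,1]^d$. Dilating and periodizing it gives a trigonometric polynomial $\chi\ge0$ of degree at most $\omega$ and integral one, satisfying (9). Put $W=\chi*\mathbf 1_\Gamma$. The first two properties in (15) are immediate, and

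$$
\int W\tilde N^3\lesssim v^3\int_\Gamma\int\chi(y-x)(1+\omega|x-y|)^{3A}\,dy\,dx\lesssim v^3 .
$$

**Step 2: the rule is Lipschitz and nearly cubic.** Fix $x$. Consider tuples $e=(e_2,\dots,e_M)$ of random variables with $|e_i|^2\le Cv$. For large $C$, they form a convex set containing $\delta(x)$ and $\delta^{\rm lo}(x)$. Write $|e|^2=\sum_i|e_i|^2$.

Define $G_i(e)=a_ie_i$, where $a_i$ is computed from (5) with $b_j=|e_j|^2$ for $j\ge3$. The function $w$ and the number $\sigma_c^2$ keep their actual values at $x$. In this step, $N=\sum_{j\ge3}|e_j|^4$, so that $\sum_{j\ge3}b_j^3\lesssim vN$.

Differentiate in a direction $\dot e$. By (12),

$$
|\dot\Phi|\lesssim\sum_{j\ge3}b_j^{3/2}|\dot e_j|\lesssim\sqrt{vN}\,|\dot e|,
$$

$$
|\dot G_2|\lesssim|\dot e_2|+\frac{\sqrt v\,|\dot\Phi|}{(1+\Phi)^2},\qquad|\dot G_i|\lesssim v|\dot e_i|+\frac{b_i^{3/2}|\dot\Phi|}{(1+\Phi)^2}\quad(i\ge3).
$$

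Since $\Phi\asymp N$, we obtain

$$
|\dot G_2|\lesssim|\dot e_2|+v|\dot e|,\qquad\Big(\sum_{i\ge3}|\dot G_i|^2\Big)^{1/2}\lesssim v|\dot e|. \tag{18}
$$

Define the polynomial maps $G_2^0(e)=e_2$ and $G_i^0(e)=|e_i|^2e_i/(2\sigma^2)$ for $i\ge3$. By (12), $a_2=1+O(N)$ and $a_i=b_i(1+O(v+N))/(2\sigma^2)$. Hence

$$
|G_2-G_2^0|\lesssim\sqrt v\,N,\qquad\Big(\sum_{i\ge3}|G_i-G_i^0|^2\Big)^{1/2}\lesssim\sqrt v\,(v+N)^{3/2}. \tag{19}
$$

**Step 3: testing against the high frequencies of $f$.** Cauchy–Schwarz, (8) and (11) give

$$
\sqrt{\mathcal RT}\ge\int W\langle f-\mu_{\rm G},Pf\rangle
=T\int W-\int W\langle\mu_c,P\mu_c\rangle-\sum_{i\ge2}\int W\langle G_i(\delta),P\delta_i\rangle. \tag{20}
$$

The field $WV_\omega\mu_c$ has degree at most $3\omega$, so it is orthogonal to $P\mu_c$. The middle term on the right is therefore at most $\eta^2$ in absolute value.

In the last sum, first replace $G_i(\delta)$ by $G_i(\delta^{\rm lo})$. By (18) and (14), the change is

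$$
\lesssim\int\big(|\delta_2^{\rm hi}||P\delta_2|+v|\delta^{\rm hi}||P\delta|\big)\le(1+Mv)\eta^2\lesssim T/K.
$$

Next replace $G_i(\delta^{\rm lo})$ by $G_i^0(\delta^{\rm lo})$. By (19), (15) and (14), the change is

$$
\lesssim\eta\Big(v\int W\tilde N^2\Big)^{1/2}+\sqrt M\,\eta\Big(v\int W(v+\tilde N)^3\Big)^{1/2}\lesssim v^{3/2}\sqrt T.
$$

The remaining sum is zero, because each $WG_i^0(\delta^{\rm lo})$ has degree at most $7\omega$. Thus (20) becomes

$$
\sqrt{\mathcal RT}\ge T/2-CT/K-Cv^{3/2}\sqrt T .
$$

Fix $K\ge8C$. By (7), $v^3=o(T)$. For large $n$ we conclude that $\mathcal R\ge T/16$, which is a constant multiple of $n_e^{-\gamma}$ at least. ∎

## D. Proof of Proposition 3

We first show that an expert has little influence away from its cell. The use of commutators to obtain decay of an inverse follows Jaffard (1990).

**Lemma 3.** *If $X_c$ is regular and the inputs of $\mathcal D_i$ lie in a box $Q$, then*

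$$
b_i(x)\lesssim v\,\big(1+\operatorname{dist}(x,Q)/h\big)^{-2d}.
$$

*Proof.* By (10), we may assume $D=\operatorname{dist}(x,Q)\ge h$. After translating and relabeling coordinates, $x=0$ and $|y_1|\ge D$ on $Q$. Work in the complexification of $\mathcal H$. Let $q$ represent evaluation at $0$ for $\|\cdot\|_c$, so $\|q\|_c^2=v_c(0)\lesssim v$.

For any $u$ vanishing on $Q$, the latent variance of the expert $+i$ at $0$ is at least

$$
2\operatorname{Re}u(0)-\|u\|_c^2=v_c(0)-\|q-u\|_c^2.
$$

Hence $b_i(0)\le\|\tilde q\|_c^2$ for every $\tilde q$ that agrees with $q$ on $Q$.

Let $S$ be the operator of the form $\|\cdot\|_c^2$, so that $Sq$ is the point mass at $0$. Let $z$ denote multiplication by $e^{2\pi\mathrm iy_1}-1$. Define $S_0=S$ and $S_{j+1}=zS_j-S_jz$.

The data part of $S$ commutes with $z$. So, for $j\ge1$, the operator $S_j$ is a frequency shift by $j$ composed with a multiplier whose symbol is, up to sign, a $j$th difference of $\lambda_\xi^{-1}$. For $1\le j\le d<2s$, this symbol is

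$$
\lesssim(1+|\xi|)^{2s-j}\le h^j(|\xi|+h^{-1})^{2s}.
$$

By (10), the duality pairing therefore satisfies $|(S_ju,u')|\lesssim h^j\|u\|_c\|u'\|_c$.

For $1\le l\le d$, the binomial formula gives

$$
0=z^lSq=\sum_{j=0}^l\binom ljS_jz^{l-j}q .
$$

Pairing with $z^lq$ yields $\|z^lq\|_c\lesssim\sum_{j=1}^lh^j\|z^{l-j}q\|_c$. By induction, $\|z^dq\|_c\lesssim h^d\sqrt v$.

Cutting off $z^{-d}$ near $y_1=0$ gives a smooth periodic $\psi(y_1)$ with $\psi z^d=1$ for $|y_1|\ge D$ and $|\psi^{(j)}|\le C_jD^{-d-j}\le C_jD^{-d}h^{-j}$. Multiplication by $\psi$ has norm $\lesssim D^{-d}$ for $\|\cdot\|_*$, by Leibniz's rule at integer orders and interpolation. The same bound holds for the data part of $\|\cdot\|_c$, and hence, by (10), for $\|\cdot\|_c$ itself. Take $\tilde q=\psi z^dq$. ∎

**Lemma 4.** *For every $x$, we have $\mathbb E\big[(v_c(x)-\bar v)^2\,\mathbf 1\{X_c\text{ regular}\}\big]\lesssim v^3$.*

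*Proof.* Let $q$ and $\bar q$ represent evaluation at $x$ for $\|\cdot\|_c$ and $\|\cdot\|_*$. Every point evaluation has squared norm $\bar v$ for $\|\cdot\|_*$. Define

$$
F(u)=\sum_{x_j\in X_c}\bar q(x_j)u(x_j)-m_c\int\bar qu .
$$

Then $v_c(x)-\bar v=\langle\bar q,q\rangle_*-\langle\bar q,q\rangle_c=-\sigma^{-2}F(q)$. The functional $F$ is a sum of independent centered terms. Its expected squared dual norm for $\|\cdot\|_*$ is thus at most $m_c\bar v\|\bar q\|_{L^2}^2\le\sigma^2\bar v^2$. Finally, $\|q\|_*^2\lesssim v$ when $X_c$ is regular. ∎

**Geometry of the layers.** The layers and $X_c$ are independent uniform samples. All are regular except with probability at most $n^{-10}$. Since $\mathcal R(\mu_{\rm G})\lesssim M^2$ always, the exceptional event is negligible, and we work on its complement.

In a regular layer with $p$ cells, a box assigned $p'$ cells has volume $\asymp p'/p$. Taking ratios of volumes in successive rounds shows that every side of every cell is $\asymp H:=p^{-1/d}$. At most $C(1+t/H)^d$ cells lie within distance $t$ of a given point. The points outside a given cell but within distance $t$ of it have volume $\lesssim t(H+t)^{d-1}$. Summing over dyadic distances gives, for the cells $Q$ of the layer,

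$$
\sum_Q\Big(1+\frac{\operatorname{dist}(x,Q)}h\Big)^{-3d}\lesssim1+ph^d, \tag{21}
$$

$$
\int\sum_{Q\not\ni x}\Big(1+\frac{\operatorname{dist}(x,Q)}h\Big)^{-3d}dx\lesssim\frac hH\qquad\text{if }h\lesssim H. \tag{22}
$$

By Lemma 3 and (21), the experts of any one layer satisfy

$$
\sum_ib_i^{3/2}\lesssim v^{3/2}(1+Mh^d)=\sqrt v\,(v+M/m_c). \tag{23}
$$

**The case $M\le2L+2$.** Here $n_e\asymp m$. Lemma 2 gives $|f-\mu_{+2}|^2\lesssim m^{-\gamma}$ everywhere. By (5) and (12),

$$
|\mu_{\rm G}-\mu_{+2}|\lesssim\sqrt v\,N+\sum_{i\ge3}b_i^{3/2}\lesssim\sum_{i\ge3}b_i^{3/2}.
$$

So (23) gives $\mathcal R(\mu_{\rm G})\lesssim m^{-\gamma}+v^3+v(M/m_c)^2$. With (7), this implies (6).

**The case $M>2L+2$.** Each coarse layer has $pm\asymp nv\asymp n_e$ points, and its cell width satisfies $(h/H)^d\asymp M/m_c\lesssim1$. Let $I(x)$ index the $L$ coarse cells containing $x$, and put

$$
Z(x)=\sum_{i\ge3,\ i\notin I(x)}b_i(x)^{3/2}.
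$$

By (5) and (12), at every $x$,

$$
|f-\mu_{\rm G}|\lesssim\sum_{i\in I}a_i|f-\mu_{+i}|+\sqrt v\,\Big|1-\sum_{i\in I}a_i\Big|+Z+\sqrt{b_2}. \tag{24}
$$

We bound the four terms in turn.

*First term.* For $i\in I(x)$, the cell contains a cube of side $\asymp n_e^{-1/(2s)}$ that contains $x$, since $n_e^{-1/(2s)}\le h\lesssim H$. Lemma 2 gives

$$
v_c-b_i=|f-\mu_{+i}|^2\lesssim n_e^{-\gamma}. \tag{25}
$$

Also $\sum_{i\in I}a_i\lesssim Lv\lesssim1$. The square of the first term is therefore $\lesssim n_e^{-\gamma}$.

*Second term.* Lemma 3, (21) and (23) give $Z\lesssim Lv^{3/2}+\sqrt v\lesssim\sqrt v$. Thus $N\lesssim Lv^2+\sqrt v\,Z\lesssim v$. By (12), (25) and the choice of $L$,

$$
\sum_{i\in I}a_i=\frac{1+O(v)}{2\sigma^2}\sum_{i\in I}b_i=\frac{v_c}{\bar v}+O\big(v+n_e^{-\gamma}/v\big).
$$

By Lemma 4 and (7), the expected square of the second term is $\lesssim v^2+n_e^{-2\gamma}/v\lesssim n_e^{-\gamma}$.

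*Third term.* Let $Z_j(x)$ be the integrand of (22) for coarse layer $j$, set to zero if that layer is not regular. These $L$ variables are independent, and they are bounded by (21). The random offset makes the law of each layer translation invariant, so $\mathbb EZ_j(x)\lesssim h/H$ by (22). Hence

$$
\mathbb E\Big(\sum_jZ_j(x)\Big)^2\lesssim L^2(h/H)^2+L.
$$

Using Lemma 3 for the coarse layers and (23) for the fine layer, the expected square of the third term is

$$
\lesssim v^3\big(L^2(h/H)^2+L\big)+v(v+M/m_c)^2\lesssim v(M/m_c)^{2/d}+v^2.
$$

*Fourth term.* The fine layer has at least $(M-1)/2$ cells. Since $M\gtrsim1/v$, Lemma 3 gives

$$
\int b_2\lesssim v(M^{-1}+h^d)\lesssim v^2+m_c^{-1}.
$$

In this case $n_e\asymp nv\lesssim m_c^{2-\gamma}$. As $\gamma(2-\gamma)\le1$, we have $m_c^{-1}\lesssim n_e^{-\gamma}$.

Square (24), integrate and take expectations. With (7), this proves (6). The statement about $\mathcal R^*$ follows from Proposition 2. ∎

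**Proof of Remark 3.** For a single regular layer with $M-1$ cells and regular $X_c$, Lemma 3 and (23) give

$$
\|\mu_{\rm G}-\mu_c\|^2\lesssim v(M^{-1}+h^d)+v(v+M/m_c)^2=o(v).
$$

Moreover, $\mathcal R(\mu_c)\asymp v$, by (10) and by Proposition 1 for PoE with one expert. The exceptional event is negligible as before. ∎

## E. The lower bounds for the ordinary Matérn kernel

We use the smooth periodization of Bachmayr et al. (2018). Multiply the Matérn function by $\phi(\cdot/R)$, with $\phi$ as in Appendix A and $R\ge1$. The removed part is smooth, and each of its derivatives tends to zero in $L^1$ as $R\to\infty$. For a large fixed $R$, its Fourier transform is therefore at most half the Matérn spectral density in absolute value.

Periodize the truncated function with period $4R$, and rescale the period to one. Then $\Omega$ becomes a cube inside the torus, the covariance on $\Omega$ is unchanged, and $\lambda_\xi\asymp(1+|\xi|)^{-2s}$. Equation (8) and Lemma 1 use only this decay. The proof of Lemma 2 gives $v_c\lesssim v$ on $\Omega$. It remains to confine the two arguments to $\Omega$.

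**Proposition 1.** With the extended $\alpha$ and $\vartheta$, formula (2) defines a tame field on the torus that equals $\mu_{\mathcal A}$ on $\Omega$. Fix a nonzero smooth $\zeta$ supported in $\Omega$, with $0\le\zeta\le1$. Then $\zeta\mu_{\mathcal A}$ is tame, and

$$
\|P_\omega(\zeta f)\|^2=\sum_{|\xi|>\omega}\sum_{\xi'}|\hat\zeta(\xi-\xi')|^2\lambda_{\xi'}\ge|\hat\zeta(0)|^2\sum_{|\xi|>\omega}\lambda_\xi .
$$

The last inequality of Appendix B therefore applies to $\zeta(f-\mu_{\mathcal A})$.

**Proposition 2.** Let $\Omega_1\subset\Omega_2$ be the cubes concentric with $\Omega$ that have one third and two thirds of its side. Since $\omega$ is at least a fixed power of $n$, (9) gives $|\delta_i^{\rm lo}|,|\delta_i^{\rm hi}|\lesssim\sqrt v$ on $\Omega_2$. Thus (16) holds with the integral restricted to $\Omega_2$. Elsewhere, $\tilde N\lesssim M$.

Integrating (17) over $\Omega_1$ gives, for $A$ large enough,

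$$
\int_{\Omega_1}(N^*)^r\lesssim v^r+M^r\omega^{d-Ar}\lesssim v^r.
$$

We may therefore take $\Gamma\subset\Omega_1$ with measure at least $c_1=\frac12\operatorname{vol}\Omega_1$. Then (15) holds with $c_1$ in place of $1/2$. By (9), $W=O(n^{-10})$ outside $\Omega_2$.

Outside $\Omega_2$, each integrand in Step 3, summed over the experts, is $O(MW)$. That region contributes $O(n^{-9})=o(T)$. On $\Omega_2$, estimates (18) and (19) apply unchanged, and the orthogonality relations hold on the whole torus. Hence

$$
\sqrt{\mathcal RT}\ge c_1T-CT/K-o(T),
$$

and a large fixed $K$ gives $\mathcal R\gtrsim n_e^{-\gamma}$. ∎
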